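# An Elementary Proof of the Matrix Criteria for the Pseudo-$P$-Convexity of a Nonsingular Quadratic Form

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First, Hackman, and Passy used a quartic polynomial to describe the solid convex sets $\mathcal C_1\times\mathcal C_2\subseteq\mathbf R^n\times\mathbf R^m$ on which a nonsingular quadratic form is pseudo-$P$-convex. We give a short, self-contained proof of their characterization, consisting of a dimension count and the inversion of one $2\times2$ matrix. Their assumption that the diagonal blocks are nonsingular is not needed. For two negative eigenvalues, their pointwise criterion requires one more inequality at the zeros of the form; this does not affect the characterization on solid sets.

## 1. INTRODUCTION

Let $\mathcal C=\mathcal C_1\times\mathcal C_2$, where $\mathcal C_1\subseteq\mathbf R^n$ and $\mathcal C_2\subseteq\mathbf R^m$ are convex. We split points and displacements of $\mathbf R^k$, $k=n+m$, as $u=(x,y)$ and $d=(d_1,d_2)$, and regard them as column vectors. Following Hackman and Passy [9], a differentiable function $f$ is *pseudo-$P$-convex* on $\mathcal C$ if

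$$
\left.\begin{aligned} d_1^T\nabla_xf(u)&\ge0\\ d_2^T\nabla_yf(u)&\ge0\end{aligned}\right\}
\quad\Longrightarrow\quad f(u+d)\ge f(u) \tag{1.1}
$$

whenever $u,u+d\in\mathcal C$. This is weaker than pseudoconvexity, but it still makes every stationary point a global minimizer.

Pseudoconvex quadratic forms were studied by Martos [13], Cottle and Ferland [4], Ferland [7], and Schaible [14]. First, Hackman, and Passy [8] treated (1.1) for a form whose matrix and two diagonal blocks are nonsingular. Their main result says that an open set $\mathcal C$ is a domain of pseudo-$P$-convexity exactly when it lies in a certain set $\mathcal D$. It also covers *solid* sets, that is, sets with nonempty interior. The set $\mathcal D$ is empty when the matrix has more than two negative eigenvalues, and is described by a quartic polynomial when it has one or two [8, Theorems 3 and 4, Corollary 3].

The proof in [8] is the only one we know. It passes from points to sets by a theorem on continuously differentiable bifunctions, which rests on a result of Diewert, Avriel, and Zang [6]. To compute $\mathcal D$, it combines the bordered matrix theorem of Chabrillac and Crouzeix [3] with Schur complements [11], eigenvalue interlacing, two successive borderings, and Ferland's description of the maximal domain of pseudoconvexity [7].

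The purpose of this paper is to prove the characterization without any of these results. The quartic turns out to be the Gram determinant of two vectors, and the criteria for one and two negative eigenvalues are two instances of the same dimension count. To pass from points to sets, we show that a violation of (1.1) would trap a saddle point inside a rectangle. Only the full matrix is assumed nonsingular.

Section 2 proves the two lemmas on which everything rests. Section 3 computes $\mathcal D$, and Section 4 characterizes the domains. Section 5 gives two examples, the first of which shows that the pointwise statement of [8, Theorem 4] needs a correction.

## 2. MATHEMATICAL PRELIMINARIES

Throughout,

$$
f(u)=\tfrac12u^TQu,\qquad Q=\begin{bmatrix}Q_1&Q_3\\Q_3^T&Q_2\end{bmatrix},
$$

where $Q$ is symmetric and nonsingular, $Q_1$ is $n\times n$, and $Q_2$ is $m\times m$. Let $\nu$ be the number of negative eigenvalues of $Q$, counted with multiplicity. Inequalities between vectors are entrywise. The expansion

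$$
f(u+d)-f(u)=d_1^T\nabla_xf(u)+d_2^T\nabla_yf(u)+\tfrac12d^TQd \tag{2.1}
$$

shows that (1.1) implies

$$
d_1^T\nabla_xf(u)=d_2^T\nabla_yf(u)=0\quad\Longrightarrow\quad d^TQd\ge0. \tag{2.2}
$$

The first lemma supplies the converse. It is the quadratic case of [8, Theorem 2], and the idea of restricting $f$ to a rectangle is taken from there. The rest of the argument is different. The sign pattern (2.5) below is the $2\times2$ case of one found by Cottle, Habetler, and Lemke [5] for matrices that just fail to be copositive.

**LEMMA 1.** *The form $f$ is pseudo-$P$-convex on the convex set $\mathcal C=\mathcal C_1\times\mathcal C_2$ if and only if (2.2) holds whenever $u,u+d\in\mathcal C$.*

*Proof.* Only sufficiency remains. Suppose that $u$ and $u+d$ violate (1.1). The rectangle

$$
\{(x+sd_1,\;y+td_2):0\le s,t\le1\}
$$

lies in $\mathcal C$. Replace $u+d$ by a minimizer of $f$ on this rectangle. This multiplies $d_1$ and $d_2$ by factors in $[0,1]$, so (1.1) is still violated, and $u+d$ now minimizes $f$ on the new, smaller rectangle. Hence $h(s,t)=f(x+sd_1,y+td_2)$ satisfies

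$$
\nabla h(0,0)\ge0\ge\nabla h(1,1),\qquad h(1,1)<h(0,0). \tag{2.3}
$$

Write the constant Hessian of $h$ as $H=\begin{bmatrix}\alpha&\gamma\\\gamma&\beta\end{bmatrix}$. By (2.1) and the violation of (1.1),

$$
\alpha+2\gamma+\beta=d^TQd<0. \tag{2.4}
$$

By (2.3), $\partial h/\partial s$ vanishes somewhere in the unit square. Apply (2.2) at the corresponding point of the rectangle to a displacement $(\lambda d_1,0)$, with $\lambda\ne0$ chosen so as to stay in the rectangle. This gives $\alpha\ge0$. Likewise $\beta\ge0$. Now (2.4) yields $-\gamma>(\alpha+\beta)/2\ge\sqrt{\alpha\beta}$, and so

$$
H^{-1}=-\frac1{\gamma^2-\alpha\beta}\begin{bmatrix}\beta&-\gamma\\-\gamma&\alpha\end{bmatrix}
\quad\text{has no positive entry.} \tag{2.5}
$$

Let $c\in\mathbf R^2$ be the stationary point of $h$, so that $\nabla h(z)=H(z-c)$. By (2.3) and (2.5),

$$
c=-H^{-1}\nabla h(0,0)\ge0,\qquad (1,1)-c=H^{-1}\nabla h(1,1)\ge0.
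$$

Thus $c$ lies in the unit square. Since $\nabla h(c)=0$, we may apply (2.2) to the displacement corresponding to the step from $c$ to $(1,1)$. With (2.1), this gives

$$
h(1,1)\ge h(c)=h(0,0)+\tfrac12c^T\nabla h(0,0)\ge h(0,0),
$$

which contradicts (2.3). ∎

For the second lemma, put $\langle v,w\rangle=v^TQw$. For a subspace $S$ of $\mathbf R^k$, let

$$
S^\perp=\{d:\langle d,w\rangle=0\text{ for all }w\in S\}.
$$

Since $Q$ is nonsingular, $\dim S^\perp=k-\dim S$. Call a subspace *nonnegative* (*nonpositive*) if $\langle w,w\rangle\ge0$ ($\le0$) for all of its vectors $w$.

The lemma is a standard fact about indefinite inner products (see Bognár [1]). It is an unbordered counterpart of the theorem of Chabrillac and Crouzeix [3], and it also follows from the inertia theorems of Han and Fujiwara [10] and Maddocks [12]. We prove it directly.

**LEMMA 2.** *The subspace $S^\perp$ is nonnegative if and only if $S$ contains a nonpositive subspace of dimension $\nu$.*

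*Proof.* A nonpositive subspace meets the span of the eigenvectors with positive eigenvalues only at $0$, so its dimension is at most $\nu$. Likewise, a nonnegative subspace has dimension at most $k-\nu$.

Let $N\subseteq S$ be nonpositive of dimension $\nu$. If some $d\in S^\perp$ had $\langle d,d\rangle<0$, then $d\notin N$, and $N+\mathbf Rd$ would be nonpositive of dimension $\nu+1$. This is impossible.

Conversely, let $S^\perp$ be nonnegative. Diagonalize the form on $S$ to write $S=M\oplus N$, with the form positive definite on $M$ and with $N$ nonpositive. Then $M$ is orthogonal to $S^\perp$ and meets it only at $0$. Hence $M+S^\perp$ is nonnegative, and its dimension is $\dim M+k-\dim S=k-\dim N$. Therefore $\dim N\ge\nu$. ∎

## 3. MATRIX CRITERIA AT A POINT

Let $\mathcal D$ be the set of all $u$ such that (2.2) holds for every $d\in\mathbf R^k$. In the terminology of [8], these are the points *at* which $f$ is pseudo-$P$-convex. Call $u$ *regular* if $\nabla_xf(u)\ne0$ and $\nabla_yf(u)\ne0$.

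Given $u$, define

$$
p=Q^{-1}\begin{bmatrix}\nabla_xf(u)\\0\end{bmatrix},\qquad
q=Q^{-1}\begin{bmatrix}0\\\nabla_yf(u)\end{bmatrix},\qquad S=\operatorname{span}\{p,q\}.
$$

Then $p+q=u$. If $u$ is regular, $S$ is a plane with basis $u,q$; otherwise $S=\mathbf Ru$. Since $\langle d,p\rangle=d_1^T\nabla_xf(u)$ and $\langle d,q\rangle=d_2^T\nabla_yf(u)$, the premise of (2.2) says that $d\in S^\perp$. By Lemma 2,

$$
u\in\mathcal D\iff S\text{ contains a nonpositive subspace of dimension }\nu. \tag{3.1}
$$

In particular, $\mathcal D=\mathbf R^k$ if $\nu=0$, and $\mathcal D=\varnothing$ if $\nu\ge3$.

To state the other two cases in matrix terms, let $A$ and $B$ be the upper $n\times n$ and lower $m\times m$ diagonal blocks of $Q^{-1}$, and set

$$
a(u)=\langle p,p\rangle=\nabla_xf(u)^TA\,\nabla_xf(u),\qquad
b(u)=\langle q,q\rangle=\nabla_yf(u)^TB\,\nabla_yf(u).
$$

Let $\Delta(u)$ be the determinant of the Gram matrix

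$$
G=\begin{bmatrix}\langle u,u\rangle&\langle u,q\rangle\\\langle u,q\rangle&\langle q,q\rangle\end{bmatrix}.
$$

Replacing $q$ by $u-q=p$ leaves this determinant unchanged, so

$$
\Delta(u)=(u^TQu)\,b(u)-\big(y^T\nabla_yf(u)\big)^2=(u^TQu)\,a(u)-\big(x^T\nabla_xf(u)\big)^2. \tag{3.2}
$$

When $Q_1$ and $Q_2$ are nonsingular, block elimination gives

$$
A=(Q_1-Q_3Q_2^{-1}Q_3^T)^{-1},\qquad B=(Q_2-Q_3^TQ_1^{-1}Q_3)^{-1},
$$

and (3.2) displays the two forms of the quartic in [8, (3.5)].

**THEOREM 1.** *Let $Q$ be nonsingular with $\nu=1$. Then $u\in\mathcal D$ if and only if either*

(i) *$u\ne0$ and $u^TQu\le0$, or*

(ii) *$u^TQu>0$, $u$ is regular, and $\Delta(u)\le0$.*

*Proof.* By (3.1), we must decide whether $S$ contains a vector $w\ne0$ with $\langle w,w\rangle\le0$. If $u=0$, it does not. In case (i), take $w=u$. Now let $\langle u,u\rangle>0$. If $u$ is not regular, then $S=\mathbf Ru$ contains no such $w$. If $u$ is regular, such a $w$ exists exactly when $G$ is not positive definite, that is, when $\det G\le0$. ∎

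The inequality in (ii) is a reversed Cauchy–Schwarz inequality. The link between such inequalities and forms with a single eigenvalue of one sign is classical; see [2, Section 2] for a recent account.

**THEOREM 2.** *Let $Q$ be nonsingular with $\nu=2$. Then $u\in\mathcal D$ if and only if*

(i) *$u$ is regular,*

(ii) *$u^TQu\le0$ and $\Delta(u)\ge0$, and*

(iii) *$b(u)\le0$.*

*When $u^TQu<0$, condition (iii) follows from (ii).*

*Proof.* By (3.1), $u\in\mathcal D$ if and only if $S$ is a nonpositive plane, that is, $u$ is regular and $G$ is negative semidefinite. A symmetric $2\times2$ matrix is negative semidefinite exactly when its diagonal entries are nonpositive and its determinant is nonnegative. For the last assertion, note that $\Delta(u)\ge0$ gives $(u^TQu)\,b(u)\ge0$. ∎

**REMARK 1.** The vectors $u,p,q$ all lie in $S$. So if $\nu=1$, then $u\in\mathcal D$ as soon as one of them is a nonzero vector $w$ with $\langle w,w\rangle\le0$. If $\nu=2$ and $u\in\mathcal D$, then $u^TQu$, $a(u)$, and $b(u)$ are all nonpositive. These are Corollaries 1 and 2 of [8], with the inequality in Corollary 2(ii) read as $\le$.

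## 4. DOMAINS OF PSEUDO-$P$-CONVEXITY

We can now prove the characterization on sets. Parts (i) and (ii) below are [8, Corollary 3]. Part (iii) specifies the test that remains to be made on the boundary.

**THEOREM 3.** *Let $Q$ be nonsingular, let $\mathcal D$ be the set computed in Section 3, and let $\mathcal C=\mathcal C_1\times\mathcal C_2$ be convex.*

(i) *If $\mathcal C\subseteq\mathcal D$, then $f$ is pseudo-$P$-convex on $\mathcal C$.*

(ii) *If $f$ is pseudo-$P$-convex on $\mathcal C$, then $\operatorname{int}\mathcal C\subseteq\mathcal D$.*

(iii) *If $\mathcal C$ is solid, then $f$ is pseudo-$P$-convex on $\mathcal C$ if and only if $\operatorname{int}\mathcal C\subseteq\mathcal D$ and (2.2) holds for all $u,u+d\in\mathcal C$ with $u$ not regular.*

*In particular, $f$ is pseudo-$P$-convex on an open $\mathcal C$ if and only if $\mathcal C\subseteq\mathcal D$, and pseudo-$P$-convexity on a solid $\mathcal C$ forces $\nu\le2$.*

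*Proof.* Part (i) follows at once from Lemma 1. For (ii), let $u\in\operatorname{int}\mathcal C$ and $d\in\mathbf R^k$. Then $u+\varepsilon d\in\mathcal C$ for small $\varepsilon>0$, so (2.2) holds for $\varepsilon d$, and hence for $d$.

Necessity in (iii) follows from (ii) and Lemma 1. For sufficiency, observe from Section 3 that a regular point outside $\mathcal D$ has a whole neighborhood outside $\mathcal D$. Indeed, for $\nu=1$ or $2$ it is excluded by strict polynomial inequalities, and the other cases are trivial. Every point of a solid convex set is a limit of interior points, so all regular points of $\mathcal C$ belong to $\mathcal D$. Now apply Lemma 1. ∎

**REMARK 2.** For $\nu=2$, Theorem 4 of [8] lists only conditions (i) and (ii) of our Theorem 2. Let $\mathcal D'\supseteq\mathcal D$ be the set they define. The inclusion can be strict (Example 1), but *a solid convex set $\mathcal C\subseteq\mathcal D'$ always lies in $\mathcal D$*.

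To see this, note that $f\le0$ and $\nabla f\ne0$ on $\operatorname{int}\mathcal C$. A zero of $f$ there would be a local maximum with nonzero gradient, so $f<0$ on $\operatorname{int}\mathcal C$. By the last assertion of Theorem 2, $b\le0$ on $\operatorname{int}\mathcal C$, and by continuity $b\le0$ on $\mathcal C$.

The same conclusion applies to $\operatorname{int}\mathcal C$ in place of $\mathcal C$. Thus, for solid sets, Theorem 3 also holds with $\mathcal D'$ in place of $\mathcal D$, as stated in [8].

## 5. EXAMPLES

**EXAMPLE 1.** Condition (iii) of Theorem 2 cannot be omitted. On $\mathbf R^3\times\mathbf R$, take

$$
Q=\left[\begin{array}{rrr|r}1&0&0&1\\0&-1&0&0\\0&0&-1&0\\\hline1&0&0&2\end{array}\right],
\qquad 2f=(x_1+y)^2+y^2-x_2^2-x_3^2.
$$

Here $Q$, $Q_1$, and $Q_2$ are nonsingular, $\nu=2$, and $B=1$. At the point $x=(1,1,0)$, $y=0$,

$$
\nabla_xf=(1,-1,0),\qquad\nabla_yf=1,\qquad u^TQu=0,\qquad\Delta(u)=0,
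$$

so conditions (i) and (ii) hold. However, the displacement $d_1=(0,0,1)$, $d_2=0$ satisfies the premise of (2.2) and has $d^TQd=-1$. Thus $u\notin\mathcal D$, in agreement with $b(u)=1>0$.

**EXAMPLE 2.** The boundary test in Theorem 3(iii) cannot be omitted. Let $f(x,y)=xy$ on $\mathbf R\times\mathbf R$, so that both diagonal blocks of $Q$ vanish. Then $\nu=1$ and $\Delta(u)=-x^2y^2$, and Theorem 1 gives $\mathcal D=\mathbf R^2\setminus\{0\}$.

On a closed quadrant, therefore, only the origin has to be tested. There (2.2) reads $d_1d_2\ge0$. Consequently, $f$ is pseudo-$P$-convex on $[0,\infty)\times[0,\infty)$ but not on $[0,\infty)\times(-\infty,0]$, although both interiors lie in $\mathcal D$.
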